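\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\cB}{\mathfrak{B}}
\newcommand{\cG}{\mathfrak{G}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\dup}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}

\title[Tractability for tensor-sparse data]{A Short Proof of Tractability for High-Dimensional\\
Elliptic Equations with Tensor-Sparse Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dahmen, DeVore, Grasedyck and S\"uli studied elliptic equations whose operator is a sum of $d$
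symmetric operators acting on separate variables. They showed that these can be solved in the
energy norm at a cost polynomial in $d$, given stable low-rank approximations of the data with
excess regularity $1\le\zeta\le2$ and linear-cost Galerkin solvers for the factors. We give a short
proof of this result, using a simpler algorithm with the same input. It needs no contour integrals
and no perturbation theory for tensor products, and for data of a given rank its cost bound is
linear in $d$. We also reprove their basis-free regularity theorem. Their regularity theorem for
sparsity in the eigenbasis turns out to be false as stated in arXiv:1407.6208. With unrestricted
index sets, a rate $\alpha$ for the data guarantees every rate below $\alpha/2$ for the solution,
but for the Dirichlet Laplacian on a three-dimensional cube it guarantees no rate above $\alpha/2$.
\end{abstract}

\maketitle

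\section{Introduction}

A grid-based method for a partial differential equation in $d$ variables needs a number of unknowns
that is exponential in $d$. A short sum of products of low-dimensional functions does not. It is
therefore important to know when a solution is close to such a sum, and what it costs to find one.

Dahmen, DeVore, Grasedyck and S\"uli \cite{DDGS} addressed this for $\cB u=f$, where
$\cB=\cB_1+\dots+\cB_d$ and each $\cB_j$ is a symmetric elliptic operator in its own group of at
most three variables. They state three principal results (we refer throughout to the arXiv version
of July 2014). Theorem~1 there asserts that $u$ inherits from $f$, up to logarithms, the rate of
approximation by sums of products that are sparse in the eigenbasis. Theorem~4 is a basis-free
counterpart for data with some excess regularity. The work culminates in Theorem~7, a rate
distortion theorem, by which a stable approximation to $u$ with energy error $\ve$ can be computed
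from such data at a cost polynomial in $d$ and $1/\ve$.

The proof of the last result is long. It replaces $\cB^{-1}$ by a best exponential sum
\cite{BH1,BH2}, removes the terms with small exponents, and writes each remaining factor as a
Dunford integral. The integrals are discretized, the resolvents are approximated, and the errors are
followed through $d$-fold tensor products in a norm that is not a cross norm. The later survey
\cite{BD2} describes the same route, and we know of no shorter one.

\emph{Our aim is to show that most of this work disappears if one discretizes first.} Choose one
trial space $V_j$ for each factor. The Galerkin operator on $V_1\otimes\dots\otimes V_d$ is again a
sum of $d$ commuting operators. Anything computed from their resolvents is a function of these
operators, so its analysis is a matter of scalar inequalities. To illustrate the gain, replace
each factor of $\e^{-y}=\e^{-y_1}\cdots\e^{-y_d}$ by $N$ backward Euler steps. For $y_j\ge0$,
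\[
\e^{-y}\le\prod_{j=1}^d(1+y_j/N)^{-N}\le(1+y/N)^{-N},
\]
so the $d$ errors together are no larger than a single one. What remains is the error of the
Galerkin method itself, and a short argument bounds it by the low-dimensional error constant,
without any factor depending on $d$.

The tools have a history. Exponential sums were applied to matrices of this structure by Grasedyck
\cite{G}, and Galerkin projection onto tensor product subspaces is analyzed for such matrices in
\cite{KT,BKT}. Our bound for the Galerkin error is an instance of the hypercircle method of Prager
and Synge \cite{PS}; for piecewise polynomials on rectangles, a reduction of the error constant to
one dimension goes back to \cite{NYK}. Our exponential sums come from the trapezoidal rule and
Poisson summation, as in Beylkin and Monz\'on \cite{BM} (see also \cite{M}). The importance of their
relative accuracy for elliptic problems is stressed in \cite{BD1,Y}.

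After fixing notation in \S\ref{sec:setting}, we treat the regularity theorems in \S\ref{sec:reg}.
There we reprove \cite[Theorem~4]{DDGS}. No proof of \cite[Theorem~1]{DDGS} is possible: we give a
counterexample and determine the rate that does hold in general. In \S\ref{sec:rate} we state the
rate distortion theorem. It has all the conclusions of \cite[Theorem~7]{DDGS}, with smaller cost
bounds, but concerns a simpler algorithm than the one used there. Its proof, in \S\ref{sec:proof},
needs only Lemma~\ref{lem:exp} from \S\ref{sec:reg}. We end in \S\ref{sec:end} with a remark on
rougher data.

\section{The Setting}\label{sec:setting}

\subsection{The operator and its Sobolev scale}
Let $D=D_1\times\dots\times D_d$ with $d\ge2$, $D_j\subset\R^p$ and $p\in\{1,2,3\}$. Let $\cB_j$ be
self-adjoint in the real, possibly weighted, space $L_2(D_j)$, with an orthonormal eigenbasis
$(e_{j,k})_{k\in\N}$ and eigenvalues $0<\lambda_{j,1}\le\lambda_{j,2}\le\cdots$. An operator with
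index $j$ acts on functions on $D$ through the $j$th variable. Then $\cB=\sum_j\cB_j$ has the
eigenfunctions $e_\nu=\bigotimes_je_{j,\nu_j}$ and the eigenvalues
$\lambda_\nu=\sum_j\lambda_{j,\nu_j}$, the least of which we call $\ul$. For $s\in\R$, the space
$\HH^s$ is defined by the norm
\[
\|v\|_s^2:=\sum_{\nu\in\N^d}\lambda_\nu^s\dup{v,e_\nu}^2 ,
\]
and $H^s_j$ is defined from $\cB_j$ in the same way. Thus $\|\cB^{-1}f\|_{t+2}=\|f\|_t$, and the
inner product of $\HH^1$ is $\fb(v,w)=\sum_j\dup{\cB_j^{1/2}v,\cB_j^{1/2}w}$. We always write
$u=\cB^{-1}f$.

By \emph{interpolation} we mean the following fact, which is H\"older's inequality applied to the
adjoint. If a linear map into a Hilbert space has norms $M_0$ on $\HH^{s_0}$ and $M_1$ on
$\HH^{s_1}$, then its norm on $\HH^{(1-a)s_0+as_1}$ is at most $M_0^{1-a}M_1^a$ for $0\le a\le1$.
The same holds for the spaces $H_j^s$.

Put $C_0:=\max\{8,2/\ul\}$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are
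absolute, while $\lesssim$ hides a constant depending only on $C_0$.

\subsection{Two notions of tensor-sparsity}
Both notions are those of \cite{DDGS}. In the \emph{eigenbasis model}, $\Sigma_n$ consists of the
sums $\sum_\ell\bigotimes_jg_j^{(\ell)}$ in which $g_j^{(\ell)}$ is a combination of $m_{j,\ell}$
of the $e_{j,k}$ and $\sum_{j,\ell}m_{j,\ell}\le n$. One sets
\[
\sigma_n(v)_t:=\inf_{g\in\Sigma_n}\|v-g\|_t,\qquad
\|v\|_{\cA^\alpha(\HH^t)}:=\sup_{n\ge0}\,(n+1)^\alpha\sigma_n(v)_t .
\]
In the \emph{basis-free model}, $\tn{g}_{r,s}$ is the infimum of
$\max\{\|g\|_s,\|g^{(1)}\|_s,\dots,\|g^{(r)}\|_s\}$ over all representations
$g=\sum_{\ell=1}^rg^{(\ell)}$ by rank-one tensors $g^{(\ell)}=\bigotimes_jg_j^{(\ell)}$. For
$\zeta>0$ and a sequence $\gamma$ increasing from $\gamma(0)=1$ to infinity,
\[
\|v\|_{\bar\cA^\gamma(\HH^t,\HH^{t+\zeta})}:=
\sup_{r\ge0}\ \inf_g\,\big\{\gamma(r)\|v-g\|_t+\tn{g}_{r,t+\zeta}\big\},
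\]
where $g$ runs through the sums of $r$ rank-one tensors in $\HH^{t+\zeta}$. The classes
$\cA^\alpha$ and $\bar\cA^\gamma$ consist of the $v$ for which these suprema are finite.

\section{Regularity Theorems}\label{sec:reg}

\subsection{Explicit exponential sums}
The operator $\e^{-\tau\cB}=\bigotimes_j\e^{-\tau\cB_j}$ preserves rank-one tensors and each
$\Sigma_n$. So we approximate $1/x$ by sums of exponentials. For $0<h\le2$ put $\tau_k=\e^{kh}$ and
$Q_h(x):=h\sum_{k\in\Z}\tau_k\e^{-\tau_kx}$. The Schwartz function $s\mapsto\e^s\exp(-\e^s)$ has the
Fourier transform $\Gamma(1-i\xi)$, so Poisson summation gives
\[
xQ_h(x)=\sum_{m\in\Z}\Gamma(1-2\pi im/h)\,x^{2\pi im/h}.
\]
Since $|\Gamma(1-i\xi)|^2=\pi\xi/\sinh\pi\xi$ and $\pi^2>9$, we obtain the known bound \cite{BM,M}
\begin{equation}\label{trap}
|xQ_h(x)-1|\le C\e^{-9/h},\qquad x>0 .
\end{equation}

\begin{lemma}\label{lem:exp}
For each $R\in\N$ there are $h\in(0,1]$ and a sum $S_R(x)=\sum_{k\in K}\omega_k\e^{-\tau_kx}$, with
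$K\subset\Z$, $\#K\le R$, $\tau_k=\e^{kh}/\ul$ and $0\le\omega_k\le2h\tau_k$, such that
\begin{equation}\label{SR}
|1-xS_R(x)|\le C\min\big\{1,\ \e^{-\pi\sqrt R}\,x/\ul\big\},\qquad x\ge\ul .
\end{equation}
\end{lemma}

\begin{proof}
By scaling we may take $\ul=1$. Any such sum satisfies $0\le xS_R(x)\le2xQ_h(x)\le C$, so we only
need $|1/x-S_R(x)|\le C\e^{-\pi\sqrt R}$ for $x\ge1$. For $L\ge9$ put
\[
h=9/L,\qquad\beta=\e^{L/2},\qquad\omega_k=h\tau_k\big(1+(-1)^k\e^{-\beta\tau_k}\big).
\]
By \eqref{trap},
\[
\sum_{k\in\Z}\omega_k\e^{-\tau_kx}=Q_h(x)+Q_{2h}(x+\beta)-Q_h(x+\beta)=1/x+O(\e^{-L}).
\]
We discard three groups of terms, each with sum $O(\e^{-L})$. Those with $\tau_k>2L$ sum to at most
$2\e^{-L}Q_h(1/2)$. Those with $\tau_k<\e^{-L}$ are bounded by the geometric series
$\sum2h\tau_k$. Those with $k$ odd and $\tau_k<\e^{-3L/4}$ are bounded by the geometric series
$\sum h\beta\tau_k^2$. The number of terms left is at most
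\[
\frac{L+\log2L}{2h}+\frac{3L/4+\log2L}{2h}+2=\frac{7L^2}{72}+\frac{L\log2L}{9}+2
\le\frac{(L+c)^2}{\pi^2}
\]
for an absolute constant $c$, because $7\pi^2<72$. Take $L=\pi\sqrt R-c$ if this is at least $9$,
and $S_R=0$ otherwise.
\end{proof}

The alternating term in $\omega_k$ thins out the nodes near zero, a familiar way of improving
root-exponential rates (cf.\ \cite{TNW}). It serves only to reach the constant $\pi$ used in
\cite{DDGS}. We apply scalar bounds through an immediate consequence of the definition of the
norms: if $|1-xS(x)|\le a\,x^{\zeta/2}$ at every $x=\lambda_\nu$ with $\dup{g,e_\nu}\ne0$, then
\begin{equation}\label{mult}
\|u-S(\cB)g\|_{t+2}\le\|f-g\|_t+a\|g\|_{t+\zeta}.
\end{equation}

\subsection{The eigenbasis model}
According to \cite[Theorem~1]{DDGS}, $f\in\cA^\alpha(\HH^t)$ implies
$\sigma_{n\log^2n}(u)_{t+2}\le\mathrm{const}\cdot n^{-\alpha}$, and hence
$u\in\cA^{\alpha'}(\HH^{t+2})$ for all $\alpha'<\alpha$. The proof uses a bound for $|1/x-S(x)|$
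where one for $|1-xS(x)|$ is needed. Part~(ii) below shows that the statement itself fails.
Part~(iii) recovers it under a restriction on the indices. This subsection is not used later.

\begin{theorem}\label{thm:eig}
Let $\alpha>0$, $t\in\R$ and $n\ge2$.

\noindent{\rm(i)} If $M:=\|f\|_{\cA^\alpha(\HH^t)}<\infty$, then
$\sigma_{Cn^2\log^2n}(u)_{t+2}\le CMn^{-\alpha}$ with $C=C(\alpha)$. In particular,
$u\in\cA^{\alpha'}(\HH^{t+2})$ for all $\alpha'<\alpha/2$.

\noindent{\rm(ii)} For $\cB=-\Delta$ on $(0,\pi)^3$ with Dirichlet conditions, there is an
$f\in\cA^\alpha(\HH^{-1})$ such that $u\notin\cA^{\alpha'}(\HH^1)$ for every $\alpha'>\alpha/2$.

\noindent{\rm(iii)} Let $M\ge\|f\|_t$ and $\kappa>0$. If $\|f-g\|_t\le Mn^{-\alpha}$ for a
$g\in\Sigma_n$ involving only eigenvalues $\lambda_\nu\le\ul n^\kappa$, then
$\sigma_{Cn\log^2n}(u)_{t+2}\le CMn^{-\alpha}$ with $C=C(\alpha,\kappa)$.
\end{theorem}

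\begin{proof}
(i) Take $g\in\Sigma_n$ with $\|f-g\|_t\le Mn^{-\alpha}$, so that $\|g\|_t\le2M$. We may assume
$g\ne0$, which forces $d\le n$. Let $\Xi$ be the set of the at most $n$ numbers $\lambda_{j,k}$ used
to represent $g$. Each eigenvalue $x=\lambda_\nu$ occurring in $g$ lies in $[\xi,n\xi]$ for some
$\xi\in\Xi$. Put $L=9+\alpha\log n$ and $h=9/L$. Let $S$ consist of the terms of $Q_h$ with
$\tau_k\xi\in[\e^{-L}/n,2L]$ for some $\xi\in\Xi$. There are at most $C(\alpha)n\log^2n$ of them.
The omitted terms have $\tau_kx<\e^{-L}$ or $\tau_kx>2L$, so they contribute $O(\e^{-L})$ to
$xQ_h(x)$, as in the proof of Lemma~\ref{lem:exp}. Hence $|1-xS(x)|\le Cn^{-\alpha}$, and
\eqref{mult} with $\zeta=0$ gives the claim.

(ii) Here $e_k(y)=\sqrt{2/\pi}\sin ky$ has the eigenvalue $k^2$. For $m=2,4,8,\dots$ put
$k_a=13^am$ and
\[
g_m:=\frac1m\Big(\sum_{l=1}^me_l\Big)\otimes w\otimes w\in\Sigma_{3m},\qquad
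w:=\sum_{a=1}^m\sqrt{k_a}\,e_{k_a}.
\]
For $1\le l\le m$ consider the symmetric $m\times m$ matrix
$X^l_{ab}=k_ak_b/(l^2+k_a^2+k_b^2)$. Its diagonal entries lie in $[1/3,1/2]$. Its other entries are
at most $13^{-|a-b|}$, so they sum to at most $1/6$ in each row. Therefore all eigenvalues of $X^l$
are at least $1/6$, and $\|g_m\|_{-1}^2=m^{-2}\sum_{l,a,b}X^l_{ab}\le1$.

Let $v\in\Sigma_{m^2/2}$, and let $r_l$ be the number of its summands whose first factor involves
$e_l$. Then $\sum_lr_l\le m^2/2$, and the matrix
$Y^l_{ab}=\sqrt{k_ak_b}\,\dup{v,e_{(l,k_a,k_b)}}$ has rank at most $r_l$. Let $I_m$ be the set of
indices $\nu=(l,k_a,k_b)$ occurring in $g_m$. Since $\lambda_\nu\ge k_ak_b$, the Eckart--Young
theorem for the Frobenius norm gives
\begin{equation}\label{lower}
\sum_{\nu\in I_m}\lambda_\nu\dup{\cB^{-1}g_m-v,e_\nu}^2
\ge\sum_{l=1}^m\Big\|\frac{X^l}m-Y^l\Big\|_F^2
\ge\sum_{l=1}^m\frac{m-r_l}{36m^2}\ge\frac1{72}.
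\end{equation}
Now set $f:=\sum_{m=2,4,8,\dots}m^{-\alpha}g_m$. The partial sum up to $m$ lies in $\Sigma_{6m}$ and
has error at most $C(\alpha)m^{-\alpha}$, so $f\in\cA^\alpha(\HH^{-1})$. The sets $I_m$ are
disjoint, because $13^am$ determines $m$. Thus \eqref{lower} yields
$\sigma_{m^2/2}(u)_1\ge m^{-\alpha}/9$, which excludes every rate above $\alpha/2$.

(iii) Apply \eqref{SR} with $R=\lceil\pi^{-2}(\alpha+\kappa)^2\log^2n\rceil$, and \eqref{mult} with
$\zeta=0$.
\end{proof}

\subsection{The basis-free model}
The following is \cite[Theorem~4]{DDGS}; for the value of the constant see Remark~\ref{rem:const}.

\begin{theorem}\label{thm:free}
Let $t\in\R$ and $0<\zeta\le2$. Put $R(r):=\lceil4(\pi\zeta)^{-2}\log^2(C_0\gamma(r))\rceil$, and
$\hat\gamma(m):=\gamma(r)$ for $rR(r)\le m<(r+1)R(r+1)$, $r\ge0$. Then
\[
\|u\|_{\bar\cA^{\hat\gamma}(\HH^{t+2},\HH^{t+2+\zeta})}
\le C\|f\|_{\bar\cA^\gamma(\HH^t,\HH^{t+\zeta})}.
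\]
The approximants to $u$ are obtained from those to $f$ by continuous linear maps.
\end{theorem}

\begin{proof}
Let $S=S_{R(r)}$. Since $\min\{1,y\}\le y^{\zeta/2}$ and $\ul^{-\zeta/2}\le C_0$, \eqref{SR} gives
\begin{equation}\label{two}
|1-xS(x)|\le C\gamma(r)^{-1}x^{\zeta/2},\qquad
0\le x\omega_k\e^{-\tau_kx}\le xS(x)\le C,\qquad x\ge\ul.
\end{equation}
By the second bound, $S(\cB)$ and each of its summands map $\HH^s$ to $\HH^{s+2}$ with norm at most
$C$, for every $s$. Together with \eqref{mult}, this shows for $g$ of rank at most $r$ and
$m\ge rR(r)$ that
\[
\gamma(r)\|u-S(\cB)g\|_{t+2}+\tn{S(\cB)g}_{m,t+2+\zeta}\le\gamma(r)\|f-g\|_t+C\tn{g}_{r,t+\zeta}.
\]
Take the infimum over $g$.
\end{proof}

\begin{remark}\label{rem:const}
In \cite{DDGS} the constant is $3+C_0$. To get this particular value, use the sums of Braess and
Hackbusch \cite{BH1,BH2} in the same proof. They have $R$ positive terms and satisfy
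$|1/x-S(x)|\le16\e^{-\pi\sqrt R}$ for $x\ge1$, and $S(x)\le1/x$ for $x\ge\e^{\pi\sqrt R}/8$. After
scaling, $|1-xS(x)|\le2\min\{1,8\e^{-\pi\sqrt R}x/\ul\}$. So the constants in \eqref{two} become $8$
and $3$, and the theorem holds with $C=11\le3+C_0$.
\end{remark}

\section{The Rate Distortion Theorem}\label{sec:rate}

From now on $t=-1$ and $1\le\zeta\le2$, and $\|f\|$ denotes the norm of $f$ in
$\bar\cA^\gamma(\HH^{-1},\HH^{\zeta-1})$, assumed finite. We make one assumption on the data and one
on the solvers.

\medskip\noindent
{\bf(D)} \emph{For each $r$ we are given $g_r=\sum_{\ell=1}^r\bigotimes_jg_j^{(\ell)}$ with
$\gamma(r)\|f-g_r\|_{-1}+\tn{g_r}_{r,\zeta-1}\le A_1\|f\|$, where $A_1\ge1$.}

\medskip\noindent
{\bf(S)} \emph{For each $j$ and $0<\delta\le1$ we have a space $V_j\subset H_j^1$ of dimension at
most $A_2\delta^{-p/\zeta}$ in which the Galerkin solution $v_\delta$ of $\cB_jv=w$ satisfies
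$\|v-v_\delta\|_{H^1_j}\le\delta\|w\|_{H_j^{\zeta-1}}$. For $z\in(i-1)\R_+$, the Galerkin solution of
$(\cB_j-z)v=w$ in $V_j+iV_j$ can be computed with $A_2\delta^{-p/\zeta}$ operations.}

\medskip
These are parts of the assumptions (A1) and (A3) of \cite{DDGS}. We read the solver in (A3) as a
Galerkin solver, as does the proof in \cite[\S8.3]{DDGS}, which applies the Aubin--Nitsche argument
to it. Assumption (A2) of that paper and its growth conditions on $\gamma$ are not needed for
Theorem~\ref{thm:main}.

\subsection{The algorithm}
Given $0<\ve\le1$, let $r$ be the least integer with $\gamma(r)\ge4A_1/\ve$, and put
\begin{equation}\label{par}
\eta:=c_0\ve/A_1,\qquad\delta:=\eta^\zeta,\qquad
R:=\big\lceil4(\pi\zeta)^{-2}\log^2(1/\eta)\big\rceil,\qquad N:=\lceil5\eta^{-1/2}\rceil .
\end{equation}
Here $c_0\in(0,1/2]$ depends only on $C_0$ and is fixed in \S\ref{ss:i}.

\medskip\noindent
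{\bf Scheme-Gal.} Take the spaces $V_j$ from (S), and the $\omega_k,\tau_k$ of $S_R$ from
Lemma~\ref{lem:exp}.
\begin{itemize}
\item[(a)] For each $j\le d$, $k\in K$ and $\ell\le r$, start from $w=g_j^{(\ell)}$ and repeat $N$
times: compute the Galerkin solution $v$ of $(\frac{\tau_k}N\cB_j+1-i)v=w$, and replace $w$ by
$2\operatorname{Im}v$. Call the result $w_{j,k,\ell}$.
\item[(b)] Output $\bar u:=\sum_{\ell=1}^r\sum_{k\in K}\omega_k\bigotimes_{j=1}^dw_{j,k,\ell}$.
\end{itemize}

\subsection{The statement}

\begin{theorem}\label{thm:main}
Let $1\le\zeta\le2$ and $0<\ve\le1$, and assume {\rm(D)} and {\rm(S)}. The output $\bar u$ has rank
at most $rR$ and the following properties, where $A$ depends only on $C_0$, $A_1$ and $A_2$.

\noindent{\rm(i)} $\|u-\bar u\|_1\le\ve\|f\|$ and $\tn{\bar u}_{rR,1}\lesssim A_1\|f\|$.

\noindent{\rm(ii)} It is determined by at most $A\,d\,r\,\ve^{-p}\log^2(2/\ve)$ parameters.

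\noindent{\rm(iii)} It is computed with at most $A\,d\,r\,\ve^{-p-1/2}\log^2(2/\ve)$ operations.
\end{theorem}

In \cite[Theorem~7]{DDGS}, assertion (i) is the same, and the rank has the same form with a number
less than $\pi$ in place of $\pi$. The bounds in (ii) and (iii) are there of the order
\[
d\,(d/\ve)^{\bar\rho p/\zeta}\,r'\,\log^2(2/\ve)\log^2(d/\ve),
\]
where $r'=\gamma^{-1}(\mathrm{const}/\ve)\ge r$ and $\bar\rho$ is any number above a certain
threshold. The threshold produced in \cite[\S8.2]{DDGS} exceeds $1+4/\zeta\ge3$. Since
$p+1/2\le3p/\zeta$, our bounds imply these for all admissible $p$, $\zeta$ and $\bar\rho$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Define $\cG_j:V_j\to V_j$ and $P_j:H_j^{-1}\to V_j$ by $\dup{\cG_jv,w}=\dup{\cB_jv,w}$ and
$\dup{P_jg,w}=\dup{g,w}$ for all $w\in V_j$. Let $V=\bigotimes_jV_j$, and define $P:\HH^{-1}\to V$ in
the same way. On $L_2(D)$ it is the orthogonal projection $P_1\cdots P_d$. The $\cG_j$ are commuting,
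symmetric and positive on $V$, so they have a joint orthonormal eigenbasis. Their sum $\cG$ satisfies
$\dup{\cG v,w}=\fb(v,w)$ on $V$. Hence $\cG\ge\ul$ and $\|v\|_1=\|\cG^{1/2}v\|_0$ for $v\in V$. Put
$U:=\cG^{-1}P$. Then $Ug$ is the $\fb$-orthogonal projection of $\cB^{-1}g$ onto $V$, so
$\|Ug\|_1\le\|g\|_{-1}$.

\subsection{The Galerkin error}

\begin{lemma}\label{lem:gal}
$\|\cB^{-1}g-Ug\|_1\le\eta\|g\|_0$ for all $g\in L_2(D)$.
\end{lemma}

\begin{proof}
The operator $Z_j:=\cB_j^{1/2}(\cB_j^{-1}-\cG_j^{-1}P_j)$, with values in $L_2(D_j)$, has norm at
most $1$ on $H_j^{-1}$ by Galerkin orthogonality, and at most $\delta$ on $H_j^{\zeta-1}$ by (S). By
interpolation its norm on $L_2(D_j)$, and hence on $L_2(D)$, is at most $\delta^{1/\zeta}=\eta$.

Let $v=Ug$. We split $g$ so that $v$ is the Galerkin solution of $d$ problems, each in a single
variable:
\[
g_j:=\cG_jv+P_1\cdots P_{j-1}(I-P_j)g,\qquad j=1,\dots,d .
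\]
The first terms lie in $V$, sum to $Pg$, and have nonnegative mutual inner products. The second
terms sum to $g-Pg$, and are orthogonal to each other and to $V$. Therefore
\[
\sum_jg_j=g,\qquad\sum_j\|g_j\|_0^2\le\|Pg\|_0^2+\|g-Pg\|_0^2=\|g\|_0^2 .
\]
Moreover $P_jg_j=\cG_jv$, that is, $v=\cG_j^{-1}P_jg_j$. So the error $w=\cB^{-1}g-v$ satisfies
\[
\|w\|_1^2=\sum_j\big(\dup{g_j,w}-\dup{\cB_j^{1/2}v,\cB_j^{1/2}w}\big)
=\sum_j\dup{Z_jg_j,\cB_j^{1/2}w}\le\eta\|g\|_0\|w\|_1
\]
by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The scheme as a scalar function}
Let $\varphi(y)=1+y+y^2/2$ and $q(y)=\varphi(y/N)^{-N}$. (Reciprocals of Taylor polynomials are
classical approximations to $\e^{-y}$; see \cite{CMV}.) Since
$2\operatorname{Im}(y+1-i)^{-1}=1/\varphi(y)$, step (a) computes
$w_{j,k,\ell}=q(\tau_k\cG_j)P_jg_j^{(\ell)}$. Hence $\bar u=Tg_r$, where
\[
T:=\Phi(\cG_1,\dots,\cG_d)P,\qquad
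\Phi(x_1,\dots,x_d):=\sum_{k\in K}\omega_k\prod_{j=1}^dq(\tau_kx_j).
\]

\begin{lemma}\label{lem:phi}
If $x_j>0$ and $x=\sum_jx_j$, then $0\le x\Phi(x_1,\dots,x_d)-xS_R(x)\le C\eta$.
\end{lemma}

\begin{proof}
Put $y_k=\tau_kx$. For $a,b\ge0$ we have $\varphi(a+b)\le\varphi(a)\varphi(b)\le\e^{a+b}$, so
\[
\e^{-y_k}\le\prod_jq(\tau_kx_j)\le q(y_k).
\]
Taylor's formula gives $1-a^3/6\le\e^{-a}\varphi(a)$. With $a=y/N$, Bernoulli's inequality turns this
into $q(y)-\e^{-y}\le y^3q(y)/(6N^2)$. Also $q(y)\le(1+y/N)^{-N}\le(1+y/5)^{-5}$, as $N\ge5$. Since
$x\omega_k\le2hy_k$ and the $y_k$ lie in a geometric progression with ratio $\e^h$,
\[
0\le x\Phi-xS_R\le\frac h{3N^2}\sum_k\frac{y_k^4}{(1+y_k/5)^5}
\le\frac{Ch}{N^2}\sum_k\min\{y_k,y_k^{-1}\}\le\frac C{N^2}\le C\eta .\qedhere
\]
\end{proof}

\subsection{Proof of (i)}\label{ss:i}
Put $\theta=\eta^{2/\zeta}$, so that $\e^{-\pi\sqrt R}\le\theta$ and $\eta\le\theta^{1/2}$. By
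Lemmas~\ref{lem:exp} and~\ref{lem:phi}, on the joint spectrum of the $\cG_j$ we have
\begin{equation}\label{sym}
0\le x\Phi\le C,\qquad|1-x\Phi|\lesssim\eta+\min\{1,\theta x\}.
\end{equation}
Now $T=(x\Phi)(\cG_1,\dots,\cG_d)\,U$, and the summands of $\Phi$ are nonnegative. So $T$ and each of
its summands map $\HH^{-1}$ to $\HH^1$ with norm at most $C$. The summands preserve rank-one
tensors, whence $\tn{\bar u}_{rR,1}\le C\tn{g_r}_{r,-1}\lesssim A_1\|f\|$.

The second bound in \eqref{sym} gives
\begin{equation}\label{UT}
\|Ug-Tg\|_1\lesssim\eta\|g\|_{-1}+\|\Psi g\|_0,\qquad
\Psi:=\psi(\cG)P,\quad\psi(x):=x^{-1/2}\min\{1,\theta x\}.
\end{equation}
Since $\psi(x)\le\theta^{1/2}$ and $\psi(x)\le\theta x^{1/2}$, we have
$\|\Psi g\|_0\le\theta^{1/2}\|g\|_0$ for $g\in\HH^0$, and $\|\Psi v\|_0\le\theta\|v\|_1$ for
$v\in V$. Write $g\in\HH^1$ as $v+w$, where $v\in V$ and $w$ is $\fb$-orthogonal to $V$. By
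Lemma~\ref{lem:gal} and the Aubin--Nitsche argument,
\[
\|w\|_0^2=\fb(w,\cB^{-1}w-Uw)\le\eta\|w\|_1\|w\|_0 .
\]
Thus $\|\Psi g\|_0\le\theta\|v\|_1+\theta^{1/2}\eta\|w\|_1\le2\theta\|g\|_1$. By interpolation,
$\Psi$ has norm at most $2\theta^{\zeta/2}=2\eta$ on $\HH^{\zeta-1}$. Combining this with \eqref{UT}
and Lemma~\ref{lem:gal}, we get
\begin{equation}\label{final}
\|\cB^{-1}g-Tg\|_1\le C_1\eta\|g\|_{\zeta-1},\qquad g\in\HH^{\zeta-1},
\end{equation}
where $C_1\ge1$ depends only on $C_0$. With $c_0:=1/(2C_1)$, assumption (D) yields
\[
\|u-\bar u\|_1\le\|f-g_r\|_{-1}+C_1\eta\|g_r\|_{\zeta-1}\le(\ve/4+\ve/2)\|f\| .
\]

\subsection{Proof of (ii) and (iii)}
The output has at most $drR$ factors, each in a space of dimension at most
$A_2\delta^{-p/\zeta}=A_2\eta^{-p}$. Each factor takes $N$ steps of $O(A_2\eta^{-p})$ operations.
Inserting \eqref{par} completes the proof of Theorem~\ref{thm:main}.\qed

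\section{Concluding Remarks}\label{sec:end}

It is left open in \cite[\S7]{DDGS} whether $\zeta\ge1$ is needed for a polynomial cost bound. It is
not, if $\lambda_{j,1}\ge1$ for all $j$, which is the normalization of \cite[\S8]{DDGS}. Indeed, let
(D) and (S) hold with $0<\zeta<1$. For $0<\eta\le1/2$, run the scheme with the values of $\delta$,
$R$ and $N$ that \eqref{par} gives for $\zeta=1$. Since
$\|w\|_{H_j^{\zeta-1}}\le\|w\|_{H_j^0}$, the error bound in (S) holds with $1$ in place of $\zeta$.
So \eqref{final} shows that $\cB^{-1}-T$ has norm $\lesssim\eta$ from $\HH^0$ to $\HH^1$. Its norm
from $\HH^{-1}$ to $\HH^1$ is at most $C$, and by interpolation its norm on $\HH^{\zeta-1}$ is
$\lesssim\eta^\zeta$. Choosing $\eta^\zeta$ to be a small multiple of $\ve/A_1$ gives
Theorem~\ref{thm:main}\,(i) at a cost of at most
$A\,d\,r\,\ve^{-p/\zeta^2-1/(2\zeta)}\log^2(2/\ve)$, where $A$ now also depends on $\zeta$.

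Both Lemma~\ref{lem:gal} and the passage to scalar functions rely on the $\cG_j$ commuting. The
argument therefore says nothing about operators that couple different variables.

\end{document}
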